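\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\T{{\mathsf{T}}}
\def\KL{{\mathrm{KL}}}
\def\xx{{\boldsymbol{x}}}
\def\yy{{\boldsymbol{y}}}
\def\ee{{\boldsymbol{e}}}
\def\uu{{\boldsymbol{u}}}
\def\vv{{\boldsymbol{v}}}
\def\ww{{\boldsymbol{w}}}
\def\pp{{\boldsymbol{p}}}
\def\qq{{\boldsymbol{q}}}
\def\bxi{{\boldsymbol{\xi}}}
\def\bzeta{{\boldsymbol{\zeta}}}
\def\AA{{\boldsymbol{A}}}
\def\BB{{\boldsymbol{B}}}
\def\CC{{\boldsymbol{C}}}
\def\DD{{\boldsymbol{D}}}
\def\II{{\boldsymbol{I}}}
\def\MM{{\boldsymbol{M}}}
\def\NN{{\boldsymbol{N}}}
\def\PP{{\boldsymbol{P}}}
\def\UU{{\boldsymbol{U}}}
\def\VV{{\boldsymbol{V}}}
\def\XX{{\boldsymbol{X}}}
\def\YY{{\boldsymbol{Y}}}
\def\ZZ{{\boldsymbol{Z}}}

\newtheorem{thma}{Theorem}
\newtheorem{corr}[thma]{Corollary}
\newtheorem{prop}[thma]{Proposition}
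\newtheorem{lem}[thma]{Lemma}

\begin{document}

\title{Which Transformations of a Noisy Gaussian Signal\\ Can Be Retrieved Compressively?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyclic shift between two signals can be found from a few Fourier coefficients of each. We ask which other transformations can be found from two short, separately computed summaries. In our model the signals are white and Gaussian, and they have correlation $\rho<1$ once a uniformly random element of a compact group is undone. We prove that any two non-interacting encoders of information rate $R$, however nonlinear, can be replaced by $R^{O(\log R)}$ linear measurements that commute with the group. Here $\rho$ and the permitted loss in performance are fixed, and the linear scheme may need additional signal channels. For a family of finite groups $G$, and with enough channels, it follows that a rate polynomial in $\log|G|$ and $1/\rho$ suffices if and only if the groups have faithful representations of dimension polylogarithmic in $|G|$. It also follows that no polylogarithmic rate suffices, at any fixed noise level, to find a cyclic shift in the presence of an unknown dilation modulo a prime, or to find a rotation of the sphere to high precision.
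\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} sensors often record the same scene up to a transformation, and the transformation is what one wants to know. Two microphones hear a source with a relative delay. If the source moves, one recording is also stretched in time. Two cameras see a distant planar scene up to an affine map, and two omnidirectional cameras see their surroundings up to a rotation. When the sensors are far apart, each should send only a short summary of its recording.

Ohlsson, Eldar, Yang and Sastry \cite{csr} posed this problem for cyclic shifts, named it \emph{compressive shift retrieval}, and asked for its minimal information rate. They apply to both signals a sensing matrix $\AA$ which, after scaling, satisfies
\begin{equation}\label{eq:commute}
\AA^{\T}\AA\DD^s=\DD^s\AA^{\T}\AA \quad\text{for all } s,\qquad \AA\AA^{\T}=\II,
\end{equation}
where $\DD^s$ is the shift by $s$. Partial Fourier matrices have this property, and without noise a single nonzero coefficient can determine the shift.

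Condition \eqref{eq:commute} makes sense for any group of transformations, but it can be very expensive. For shifts together with dilations modulo a prime $p$, a matrix that satisfies \eqref{eq:commute} and is sensitive to the shift has at least $p-1$ rows. This does not show that compression is impossible. The sensors could use other matrices, higher-order spectra, positions of extrema, hash functions or learned features. We therefore ask: \emph{Is the commutation condition only a convenience, or does it decide which transformations can be retrieved at a low rate?}

We show that for white Gaussian signals in noise, and sensors that do not interact, it decides the matter up to a quasi-polynomial loss. The main result converts an arbitrary scheme of rate $R$ into one that uses only measurements of the form \eqref{eq:commute}, possibly taken from additional channels. Their number is $R^{O(\log R)}$ at a fixed signal-to-noise ratio (SNR), and $R^{O(1)}$ when the SNR is polynomially small in $R$. It depends on neither the group nor the signal length.

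Lower bounds for all encoders thereby reduce to questions about small matrix representations. This yields a characterization of the families of finite groups for which retrieval is efficient. It also shows that a shift modulo $p$, which costs $O(\log p)$ nats by itself when enough channels are available, costs at least $\exp(c\sqrt{\log p})$ nats at any fixed SNR once an unknown dilation is present.

\subsection{Prior Work}

The smashed filter \cite{smashed} and the compressive matched filter \cite{erw} compare compressed data with a known template. Extremum encoding for time delay estimation \cite{wkw} also leaves one signal uncompressed. That setting is much easier than ours: if the decoder knows one signal and there are enough channels, rate $O(\rho^{-2}\log|G|)$ suffices for every finite group $G$ (see Section~\ref{sec:fourier}). Arguments that survive giving one signal to the decoder, such as the data processing bounds used for correlation estimation in \cite{hlps}, therefore cannot prove our lower bounds. Sketches that compress both signals are studied for cyclic shifts of strings in \cite{agmp,gkkpu}. Linear sketches are known to be nearly optimal for long streams of additive updates and for protocols with many players \cite{lnw,hly}. Those results are similar in spirit to ours, but they do not cover two sensors.

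The closest work in technique is dimension reduction for non-interactive simulation from correlated sources \cite{dmn,gkr,ht2,wang}. No unknown transformation is present there, and the stated dimension bounds grow at least polynomially with the alphabet size, hence exponentially with the number of bits. The random projections used in \cite{gkr,wang} do not commute with a group action.

Our proof builds on an idea of Heilman and Tarter \cite{ht1}, who credit earlier work on Gaussian isoperimetry. They differentiate a first-order optimality condition along translations and compare the result with a second-order condition. We differentiate along polynomial vector fields, and we obtain the second-order condition by adding new coordinates that transform like those fields. Two other ingredients are standard. An entropy penalty gives optimizers of exponential form \cite{blahut}, and averaging over a group spreads any direction over an invariant subspace, as in the theory of quasirandom groups \cite{gowers}.

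\subsection{Notation and Assumptions}

Vectors and matrices are bold and real, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural.

Let $G$ be a compact metrizable group, for instance a finite group. A \emph{signal space} is a finite-dimensional Euclidean space together with a continuous map $s\mapsto\DD^s$ from $G$ to its orthogonal matrices such that $\DD^{st}=\DD^s\DD^t$. It is \emph{faithful} if this map is one-to-one. The two sensors observe
\begin{equation}\label{eq:model}
\xx\qquad\text{and}\qquad \yy=\rho\DD^s\xx+\sqrt{1-\rho^2}\,\ee .
\end{equation}
Here $0<\rho<1$, the element $s$ is uniform (Haar) on $G$, the vectors $\xx$ and $\ee$ are $\mathcal N(0,\II)$, and $s,\xx,\ee$ are independent. The SNR is $\rho^2/(1-\rho^2)$.

In a \emph{scheme}, the sensors and the decoder share a random seed $\omega$ that is independent of the data. The first sensor sends a message $a$, a randomized function of $(\xx,\omega)$. The second independently sends a message $b$, a randomized function of $(\yy,\omega)$. The alphabets are finite but may be arbitrarily large. For $R\ge1$, the scheme has \emph{rate at most $R$} if
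\[
I(\xx;a\mid\omega)\le R\qquad\text{and}\qquad I(\yy;b\mid\omega)\le R .
\]
Thus $R$ counts the total information in a message, not information per sample. Messages of $R$ bits qualify, and so do $O(R)$ finely quantized nonlinear measurements taken in Gaussian noise at bounded SNR.

The decoder computes a decision $\hat s$ from $(a,b,\omega)$ and earns a measurable \emph{reward} $r(\hat s,s)\in[0,1]$. The reward may express exact recovery, approximate recovery, or recovery of one component of $s$.

\subsection{Organization}

Section~\ref{sec:main} states the reduction to commuting measurements. Section~\ref{sec:fourier} specializes it to finite groups and Fourier coefficients. Section~\ref{sec:examples} treats dilations, image registration and rotations, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Compressive Retrieval with Arbitrary Encoders}\label{sec:main}

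Suppose that $\AA$ has $m$ rows and satisfies \eqref{eq:commute}. Then $\bar\DD^s=\AA\DD^s\AA^{\T}$ makes $\R^m$ a signal space, and $(\AA\xx,\AA\yy)$ follows \eqref{eq:model} on that space. Taking $m$ commuting measurements is therefore the same as observing an $m$-dimensional signal space in full. The main result says that such observations can stand in for any scheme.

\begin{thma}[\bf Reduction to Commuting Measurements]\label{thm:main}
Let $0<\rho<1$, $R\ge1$ and $0<\varepsilon\le1/2$, and put
\begin{equation}\label{eq:K}
\Lambda=\frac{4R}{\varepsilon(1-\rho)},\qquad K=\Lambda^{\,8+28\log\Lambda/\log(1/\rho)} .
\end{equation}
Suppose that, in the model \eqref{eq:model} on some signal space for $G$, a scheme of rate at most $R$ has expected reward $S$. Then there is a signal space for $G$ of dimension at most $K$ on which a randomized decoder that observes $(\xx,\yy)$, with the same $\rho$, has expected reward at least $S-\varepsilon$.
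\end{thma}

The small space need not be a subspace of the original one. This is natural, because nonlinear features of a signal can transform in ways that no linear feature of it does. The bound $K$ is quasi-polynomial in $R$ for fixed $\rho$ and $\varepsilon$. If $\rho\le\Lambda^{-c}$, it is at most $\Lambda^{8+28/c}$.

The reason behind the theorem is that noise damages nonlinear features more than linear ones. A Hermite polynomial of degree $j$ has correlation $\rho^j$ across the two sensors, while a new coordinate that transforms in the same way has correlation $\rho$. A scheme that is optimal over \emph{all} signal spaces should therefore prefer linear features. Its rate limits the number of directions on which it can depend strongly, and after averaging over the group these directions form an invariant subspace. The work lies in showing that the remaining directions do not matter even when combined nonlinearly.

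To state the resulting lower bounds, define for $m\ge1$
\[
\Phi(m,\rho)=\exp\Big(\tfrac1{16}\min\Big\{\log m,\ \sqrt{\log m\,\log(1/\rho)}\Big\}\Big).
\]

\begin{corr}[\bf From Dimension to Rate]\label{cor:rate}
Let $0<\varepsilon\le1/2$ and $m\ge1$. Suppose that no decoder observing $(\xx,\yy)$ on a signal space of dimension less than $m$ has expected reward $S-\varepsilon$ or more. If a scheme of rate at most $R$, on any signal space, has expected reward at least $S$, then
\[
R\ge\tfrac14\,\varepsilon(1-\rho)\,\Phi(m,\rho).
\]
\end{corr}

A sensor may filter its signal and add noise before encoding. The lower bounds in this paper therefore also hold for colored signals obtained from \eqref{eq:model} in that way.

\section{Compressive Retrieval using Fourier Coefficients}\label{sec:fourier}

Now let $G$ be finite. A \emph{channel} is the signal space $\R^G$ with $(\DD^s\xx)_{st}=x_t$. For a cyclic group this is an ordinary signal under cyclic shifts. A signal with several channels lives in a direct sum of such spaces, so all channels undergo the same transformation.

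Let $\bar\DD$ be the action on an irreducible signal space of dimension $k$, and let $\boldsymbol c$ be a unit vector in that space. The map
\begin{equation}\label{eq:fourier}
\AA\xx=\sqrt{k/|G|}\,\sum_{t\in G}x_t\,\bar\DD^t\boldsymbol c
\end{equation}
computes $k$ real Fourier coefficients of a channel. It satisfies $\AA\DD^s=\bar\DD^s\AA$. The symmetric matrix $\AA\AA^{\T}$ commutes with $\bar\DD$ and has trace $k$, so it equals $\II$. Hence \eqref{eq:commute} holds. Every signal space is an orthogonal sum of irreducible ones, and using one channel for each summand gives the following form of Theorem~\ref{thm:main}.

\begin{corr}[\bf Fourier Coefficients Suffice]\label{cor:fourier}
In Theorem~\ref{thm:main}, let $G$ be finite and let the signals consist of at least $K$ channels. Then expected reward $S-\varepsilon$ can be attained from at most $K$ fixed real Fourier coefficients of each of the same two signals.
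\end{corr}

Let $R^*(G,\rho)$ be the infimum of all $R\ge1$ such that some scheme of rate at most $R$, on some signal space, recovers $s$ with probability at least $3/4$. By \eqref{eq:fourier}, this is the rate needed when enough channels are available. Let $m(G)$ be the smallest dimension of a faithful signal space.

\begin{thma}[\bf Information Rate for a Finite Group]\label{thm:finite}
There is an absolute constant $C$ such that, for every finite group with $|G|\ge2$ and every $0<\rho<1$,
\[
\frac{1-\rho}{32}\,\Phi\big(m(G),\rho\big)\ \le\ R^*(G,\rho)\ \le\ \frac{C\,m(G)\log|G|}{\rho^2}.
\]
The upper bound is attained by sending noisy Fourier coefficients and maximizing their cross-correlation.
\end{thma}

The decoder in the upper bound is the test of \cite{csr}, applied to a general group. Although the two bounds do not match, Theorem~\ref{thm:main} is strong enough to say exactly when the rate is polynomial in the length of the answer and the inverse correlation.

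\begin{corr}[\bf Groups That Admit Compressive Retrieval]\label{cor:dich}
For a family $\mathcal G$ of finite groups of order at least $8$, the following are equivalent:
\begin{itemize}
\item[1)] There is $c>0$ such that $R^*(G,\rho)\le(\rho^{-1}\log|G|)^{c}$ for all $G\in\mathcal G$ and $0<\rho\le1/2$.
\item[2)] There is $c'>0$ such that $m(G)\le(\log|G|)^{c'}$ for all $G\in\mathcal G$.
\end{itemize}
When they hold, the Fourier scheme of Theorem~\ref{thm:finite} has a rate of the form 1).
\end{corr}

A cyclic group has $m(G)\le2$, which corresponds to the one complex Fourier coefficient of \cite{csr}. Every abelian group has $m(G)\le2\log_2|G|$. Commutativity of the group is not required: shifts combined with time reversal also have $m(G)\le2$.

The lower bounds arise only because both signals are compressed. Suppose that the decoder knew $\xx$. The second sensor could then send a noisy version of its sample at the identity from each of $O(\rho^{-2}\log|G|)$ channels. Finding $s$ would amount to decoding a random Gaussian code with $|G|$ words below capacity, whatever the group.

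\section{Dilations, Image Registration and Rotations}\label{sec:examples}

Let $p$ be prime and let $\Gamma$ be a group of invertible $k\times k$ matrices over $\Z_p$. Let $G$ consist of the maps $i\mapsto\BB i+l$ of $\Z_p^k$, where $\BB\in\Gamma$ and $l\in\Z_p^k$. It acts on signals indexed by $\Z_p^k$ by moving the samples.

\begin{corr}[\bf Shift Recovery under an Unknown Linear Distortion]\label{cor:affine}
Let $m$ be the smallest size of an orbit $\{\BB^{\T}j:\BB\in\Gamma\}$ with $j\in\Z_p^k\setminus\{0\}$, and let $0<\varepsilon\le1/2$. In the model \eqref{eq:model} on any signal space for $G$, a scheme of rate at most $R$ that finds the shift $l$ with probability greater than $p^{-k}+\varepsilon$ has
\[
R\ge\tfrac14\,\varepsilon(1-\rho)\,\Phi(m,\rho).
\]
\end{corr}

For shifts and dilations of a signal of length $p$, we have $m=p-1$. For $p\times p$ images under all invertible affine maps, $m=p^2-1$. In both cases the transformation can be written with $O(\log p)$ bits. Yet at any fixed $\rho$, beating a blind guess of the shift by a constant requires rate $\exp(\Omega(\sqrt{\log p}))$.

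The next result concerns a continuous group. It applies, for example, to spherical images of any bandwidth.

\begin{corr}[\bf Rotations in Three Dimensions]\label{cor:so3}
For every $0<\rho<1$ there are $c,\vartheta_0>0$ with the following property. Let $0<\vartheta\le\vartheta_0$. In the model \eqref{eq:model} on any signal space for $G=SO(3)$, a scheme of rate at most $R$ that finds $s$ to within angle $\vartheta$ with probability at least $3/4$ has $R\ge\exp\big(c\sqrt{\log(1/\vartheta)}\big)$.
\end{corr}

Noise is essential in all of these statements. If $\rho=1$ and $G$ is finite, each sensor can send the position of its largest sample in one channel, and $\log|G|$ nats determine $s$. The use of such positions is borrowed from extremum encoding \cite{wkw}. It remains effective when the noise is weak.

\begin{prop}[\bf Nonlinear Encoders at High SNR]\label{prop:sharp}
Fix $1/\sqrt2<\rho<1$. Uniformly over finite groups, as $|G|\to\infty$,
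\[
R^*(G,\rho)\le|G|^{\rho^{-2}-1+o(1)} .
\]
\end{prop}

Shifts and dilations modulo $p$ have $|G|<p^2$ and $m(G)\ge p-1$. For them, Proposition~\ref{prop:sharp} gives schemes of rate at most $R$ that cannot be replaced by fewer than $R^{\rho^2/(2(1-\rho^2))-o(1)}$ commuting measurements. As $\rho\to1$, this exponent is asymptotic to $1/(4\log(1/\rho))$. The factor $1/\log(1/\rho)$ in the exponent of \eqref{eq:K} is thus necessary. We do not know whether the factor $\log\Lambda$ is.

\section{Conclusion}\label{sec:con}

The commutation condition of compressive shift retrieval was introduced as a sufficient condition for one particular test. For white Gaussian signals in noise, we have shown that measurements of this kind, taken on a suitable signal space, match every pair of non-interacting encoders at a quasi-polynomial cost. The smallest faithful representation of a finite group then decides whether its elements can be retrieved efficiently. It remains open whether the cost can be made polynomial at a fixed SNR. That would raise the lower bounds of Section~\ref{sec:examples} to powers of $p$ and of $1/\vartheta$.

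\appendices

\section{Proofs: Compressive Retrieval with Arbitrary Encoders}

We use three standard facts about a standard Gaussian vector $\XX$ in $\R^n$.
\begin{itemize}
\item[(G1)] The operator $T_\rho F(\xx)=\E F(\rho\xx+\sqrt{1-\rho^2}\ee)$ multiplies Hermite polynomials of degree $j$ by $\rho^j$, so it is compact on Gaussian $L^2$. More generally, let the pairs $(X_i,Y_i)$ be independent and jointly Gaussian, with standard marginals and correlations $\rho_i$. Then $\E F_1(\XX)F_2(\YY)=\sum_{j}\big(\prod_i\rho_i^{j_i}\big)\hat F_1(j)\hat F_2(j)$, where $j$ runs over multi-indices and hats denote orthonormal Hermite coefficients \cite[Ch.~11]{odonnell}.
\item[(G2)] A real polynomial $F$ of degree at most $d$ satisfies $\E F(\XX)^4\le9^d(\E F(\XX)^2)^2$ \cite[Chs.~9, 11]{odonnell}. By the triangle inequality in $L^2$, a polynomial map $\ww$ of degree at most $d$ then satisfies $\E\|\ww(\XX)\|^4\le9^d(\E\|\ww(\XX)\|^2)^2$.
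\item[(G3)] In the setting of (G1), if $F_1,F_2$ are smooth and bounded with bounded derivatives, then $\frac{\partial}{\partial\rho_i}\E F_1(\XX)F_2(\YY)=\E\,\partial_iF_1(\XX)\,\partial_iF_2(\YY)$ \cite{price}.
\end{itemize}

The proof of Theorem~\ref{thm:main} goes through an optimization problem and four lemmas. Put $\lambda=\varepsilon/(4R)$, so that
\[
\Lambda=\frac1{\lambda(1-\rho)}\ge\frac4\varepsilon\ge8 .
\]
Fix finite alphabets $\mathcal A,\mathcal B$, strictly positive probability vectors $\mu,\nu$ on them, and a measurable function $\phi:\mathcal A\times\mathcal B\times G\to[0,1]$.

A \emph{design} consists of a signal space and measurable maps $f,h$ from it to the probability vectors on $\mathcal A$ and $\mathcal B$. Given $(s,\xx,\yy)$ as in \eqref{eq:model}, the letters $a\sim f(\xx)$ and $b\sim h(\yy)$ are drawn independently. Inside expectations, $\phi$ stands for $\phi(a,b,s)$. The \emph{value} of the design is
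\begin{equation}\label{eq:J}
J=\E\phi-\lambda\,\E\,\KL(f(\xx)\|\mu)-\lambda\,\E\,\KL(h(\yy)\|\nu),
\end{equation}
where $\KL$ is relative entropy. Let $J^*\le1$ be the supremum of $J$ over all designs on all signal spaces for $G$.

The model is symmetric in the two sensors. Indeed, $\yy$ is standard Gaussian and independent of $s$, and $\xx=\rho(\DD^s)^{\T}\yy+\sqrt{1-\rho^2}\,\ee'$ with $\ee'$ standard Gaussian and independent of $(s,\yy)$.

\begin{lem}[\bf First-Order Condition]\label{lem:first}
On each signal space, $J$ is maximized by a design in which all $f_a,h_b$ are positive and smooth with bounded derivatives. The scores $\uu_a=\nabla\log f_a$ and $\vv_b=\nabla\log h_b$ have norm at most $\Lambda$ everywhere. There are bounded maps $\boldsymbol c_1,\boldsymbol c_2$ such that, for all fixed letters $a_0,b_0$,
\begin{align}
\lambda\uu_{a_0}(\xx)&=\rho\,\E\big[\phi(a_0,b,s)(\DD^s)^{\T}\vv_b(\yy)\mid\xx\big]-\boldsymbol c_1(\xx),\label{eq:EL1}\\
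\lambda\vv_{b_0}(\yy)&=\rho\,\E\big[\phi(a,b_0,s)\DD^s\uu_a(\xx)\mid\yy\big]-\boldsymbol c_2(\yy).\label{eq:EL2}
\end{align}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:first}]
The pairs $(f,h)$ form a bounded, closed and convex subset of a Gaussian $L^2$ space, which is therefore weakly sequentially compact. We have
\[
\E\phi=\sum_{a,b}\int_G\phi(a,b,s)\,\E\big[f_a(\xx)\,(T_\rho h_b)(\DD^s\xx)\big]\,ds .
\]
This is weakly sequentially continuous in $(f,h)$, by compactness of $T_\rho$ and dominated convergence. The two penalties are convex and norm continuous, hence weakly lower semicontinuous. So a maximizer exists.

For a maximizer, define
\[
F_a(\xx)=\sum_b\int_G\phi(a,b,s)h_b(\DD^s\xx)\,ds\in[0,1],\qquad \psi_a=T_\rho F_a .
\]
Then $\E\phi=\E\sum_af_a(\xx)\psi_a(\xx)$. With $h$ fixed, the unique pointwise maximizer of \eqref{eq:J} is
\[
f_a(\xx)=\frac{\mu_ae^{\psi_a(\xx)/\lambda}}{\sum_{a'}\mu_{a'}e^{\psi_{a'}(\xx)/\lambda}} .
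\]
Hence $f$ has this form almost everywhere, and $h$ has the corresponding form. After changes on null sets, both formulas hold everywhere.

The functions $\psi_a$ are smooth with bounded derivatives, so the same is true of $f_a$. Moreover,
\[
\nabla\psi_a(\xx)=\frac{\rho}{\sqrt{1-\rho^2}}\,\E_{\ee}\Big[\Big(F_a\big(\rho\xx+\sqrt{1-\rho^2}\ee\big)-\tfrac12\Big)\ee\Big]
\]
has norm at most $1/(2(1-\rho))$. Since $\lambda\uu_a=\nabla\psi_a-\boldsymbol c_1$ with $\boldsymbol c_1=\sum_{a'}f_{a'}\nabla\psi_{a'}$, we get $\|\uu_a\|\le\Lambda$. The same reasoning applies to $h$. Finally, $\nabla\psi_a=\rho T_\rho\nabla F_a$ and $\nabla h_b=h_b\vv_b$ give \eqref{eq:EL1}, and \eqref{eq:EL2} follows by symmetry.
\end{proof}

The next lemma says that a nearly optimal design gains little from additional coordinates. It is important that its constant does not depend on any dimension.

\begin{lem}[\bf Second-Order Condition]\label{lem:second}
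For all $M,\theta>0$ there is $\Delta>0$, depending only on $M,\theta,\lambda,|\mathcal A|,|\mathcal B|$, with the following property. Take a design with $J\ge J^*-\Delta$ and another signal space $W$ with action $\bar\DD$. Let $\pp_a,\qq_b$ be measurable maps from the signal space of the design to $W$ such that $\sum_af_a\pp_a=0$ and $\sum_bh_b\qq_b=0$. Assume that $\E\|\pp_{a_0}(\xx)\|^4\le M$ and $\E\|\qq_{b_0}(\yy)\|^4\le M$ for all fixed letters $a_0,b_0$. Then
\begin{equation}\label{eq:second}
\rho\,\E\big[\phi\,\langle\bar\DD^s\pp_a(\xx),\qq_b(\yy)\rangle\big]-\frac\lambda2\,\E\big[\|\pp_a(\xx)\|^2+\|\qq_b(\yy)\|^2\big]\le\theta .
\end{equation}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:second}]
Add $W$ to the signal space as a direct summand. The sensors now observe $(\xx,\bxi)$ and $(\yy,\bzeta)$. Given $(s,\xx,\yy,a,b)$, each of $\bxi,\bzeta$ is standard Gaussian, and the mean of $\bzeta\bxi^{\T}$ is $\rho\bar\DD^s$. Put
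\[
\alpha_a=\langle\pp_a(\xx),\bxi\rangle,\qquad\beta_b=\langle\qq_b(\yy),\bzeta\rangle,\qquad
\alpha^*=\max_a|\alpha_a|,\qquad\beta^*=\max_b|\beta_b| .
\]
The fourth moments of $\alpha^*$ and $\beta^*$ are at most $3|\mathcal A|M$ and $3|\mathcal B|M$. All implied constants below depend only on $M,\lambda,|\mathcal A|,|\mathcal B|$.

For $\tau>0$, let $\chi_1,\chi_2$ be the indicators of $\tau\alpha^*\le1/2$ and $\tau\beta^*\le1/2$. Then
\[
f'_a=f_a(\xx)(1+\tau\chi_1\alpha_a),\qquad h'_b=h_b(\yy)(1+\tau\chi_2\beta_b)
\]
are probability vectors and define a new design.

With $a,b$ drawn from the old design, the first term of \eqref{eq:J} for the new design equals $\E[\phi(1+\tau\chi_1\alpha_a)(1+\tau\chi_2\beta_b)]$. The variable $\chi_1\alpha_a$ is odd in $\bxi$, and $\chi_2\beta_b$ is odd in $\bzeta$, so the terms that contain only one of them vanish. Also $1-\chi_1\chi_2\le2\tau(\alpha^*+\beta^*)$. The first term therefore changes by
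\[
\tau^2\,\E[\phi\,\alpha_a\beta_b]+O(\tau^3)=\tau^2\rho\,\E\big[\phi\,\langle\bar\DD^s\pp_a(\xx),\qq_b(\yy)\rangle\big]+O(\tau^3).
\]

For the penalty, write $\log(f'_a/\mu_a)=\log(f_a/\mu_a)+\log(1+\tau\chi_1\alpha_a)$. Use oddness again, together with $(1+z)\log(1+z)\le z+z^2/2+|z|^3$ for $|z|\le1/2$. This gives
\[
\E\,\KL(f'\|\mu)\le\E\,\KL(f\|\mu)+\tfrac12\tau^2\,\E\|\pp_a(\xx)\|^2+O(\tau^3),
\]
and likewise for $h'$.

The new value exceeds the old one by at most $\Delta$. Hence the left side of \eqref{eq:second} is at most $\Delta/\tau^2+C_0\tau$ for a constant $C_0>0$. Take $\tau=\theta/(2C_0)$ and $\Delta=\theta\tau^2/2$.
\end{proof}

We now fix the parameters
\begin{equation}\label{eq:param}
d=\Big\lfloor\frac{7\log\Lambda}{\log(1/\rho)}\Big\rfloor,\qquad\theta=\Lambda^{-4d-5},\qquad M=9^d\Lambda^4 .
\end{equation}
Take $\Delta$ from Lemma~\ref{lem:second}, decreased if necessary so that $\Delta\le\varepsilon/4$. Choose a signal space $\R^n$ on which the maximal value is at least $J^*-\Delta$, and fix the maximizing design of Lemma~\ref{lem:first} on it.

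Next we place the two sensors in a common random frame. Let $g$ be uniform on $G$ and independent of $(s,\xx,\yy,a,b)$. Put $g'=sg$ and
\[
\XX=(\DD^g)^{\T}\xx,\qquad\UU=(\DD^g)^{\T}\uu_a(\xx),\qquad
\YY=(\DD^{g'})^{\T}\yy,\qquad\VV=(\DD^{g'})^{\T}\vv_b(\yy).
\]
The element $g'$ is also uniform and independent of $(s,\xx,\yy,a,b)$. The same experiment has a second description:
\begin{itemize}
\item[($\ast$)] Draw jointly Gaussian standard vectors $\XX,\YY$ with cross-covariance $\rho\II$. Independently, draw two independent uniform elements $g,g'$. Then draw $a\sim f(\DD^g\XX)$ and $b\sim h(\DD^{g'}\YY)$ independently, and put $s=g'g^{-1}$.
\end{itemize}
In particular, $\UU$ is generated from $\XX$ alone and $\VV$ from $\YY$ alone, with independent randomness.

Let $\CC=\E[\UU\UU^{\T}+\VV\VV^{\T}]$. Replacing $g$ by $gt$ leaves all distributions unchanged and multiplies $\UU$ and $\VV$ by $(\DD^t)^{\T}$. So $\CC$ commutes with every $\DD^t$. Let $H$ be the sum of its eigenspaces with eigenvalue greater than $\theta$. Both $H$ and $H^\perp$ are invariant under $G$. Since the trace of $\CC$ is at most $2\Lambda^2$,
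\begin{equation}\label{eq:dimH}
\dim H\le2\Lambda^2/\theta\le\Lambda^{4d+8}\le K .
\end{equation}

By construction, the scores are small along every fixed direction in $H^\perp$. The key step extends this to directions that depend polynomially on the signal. Let $\mathcal P_i$ be the space of polynomial maps $\ww:\R^n\to H^\perp$ of degree at most $i$. Let $\eta_i\ge0$ be the smallest number such that
\[
\E\langle\UU,\ww(\XX)\rangle^2+\E\langle\VV,\ww(\YY)\rangle^2\le\eta_i\,\E\|\ww(\XX)\|^2\qquad\text{for all }\ww\in\mathcal P_i .
\]

\begin{lem}[\bf Signal-Dependent Directions]\label{lem:degree}
For $0\le i\le d$, we have $\eta_i\le\Lambda^{4i}\theta$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:degree}]
The case $i=0$ follows from the definition of $H$. Let $i\ge1$ and take $\ww\in\mathcal P_i$ with $\E\|\ww(\XX)\|^2=1$. Put
\[
\sigma_1=\langle\UU,\ww(\XX)\rangle,\qquad\sigma_2=\langle\VV,\ww(\YY)\rangle,\qquad Q=\E\sigma_1^2+\E\sigma_2^2 .
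\]

\emph{Step 1: the second-order condition.} Let $W\subset L^2(G)$ consist of the functions of $t$ that are polynomials of degree at most $d+1$ in the entries of $\DD^t$. It is finite-dimensional, and $(\bar\DD^sF)(t)=F(s^{-1}t)$ makes it a signal space. Define elements of $W$ by
\[
\pp_a(\xx)(t)=\big\langle\uu_a(\xx),\DD^t\ww((\DD^t)^{\T}\xx)\big\rangle,\qquad
\qq_b(\yy)(t)=\big\langle\vv_b(\yy),\DD^t\ww((\DD^t)^{\T}\yy)\big\rangle .
\]
We have $\sum_af_a\uu_a=\nabla\sum_af_a=0$, so $\sum_af_a\pp_a=0$. Jensen's inequality and (G2) give $\E\|\pp_{a_0}(\xx)\|^4\le\Lambda^4\,\E\|\ww(\XX)\|^4\le M$. The same holds for $\qq$.

Since $\sigma_1=\pp_a(\xx)(g)$ and $\sigma_2=\qq_b(\yy)(sg)$, the averages of $\sigma_1^2$, $\sigma_2^2$ and $\sigma_1\sigma_2$ over $g$ are $\|\pp_a(\xx)\|^2$, $\|\qq_b(\yy)\|^2$ and $\langle\bar\DD^s\pp_a(\xx),\qq_b(\yy)\rangle$. Lemma~\ref{lem:second} yields
\begin{equation}\label{eq:step1}
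\rho\,\E[\phi\,\sigma_1\sigma_2]\le\lambda Q/2+\theta .
\end{equation}

\emph{Step 2: the first-order condition.} Evaluate \eqref{eq:EL1} at $a_0=a$, take the inner product with $\sigma_1\DD^g\ww(\XX)$, and take expectations. The term with $\boldsymbol c_1$ vanishes because $\E[\sigma_1\mid\xx,g]=0$. Given $\xx$, the pair $(a,g)$ is independent of $(s,\yy,b)$. This proves the first identity in
\begin{equation}\label{eq:step2}
\lambda\,\E\sigma_1^2=\rho\,\E\big[\phi\,\sigma_1\langle\VV,\ww(\XX)\rangle\big],\qquad
\lambda\,\E\sigma_2^2=\rho\,\E\big[\phi\,\sigma_2\langle\UU,\ww(\YY)\rangle\big].
\end{equation}
The second follows from \eqref{eq:EL2} in the same way, with $g'$ in place of $g$.

\emph{Step 3: lowering the degree.} Write $\XX=\rho\YY+\sqrt{1-\rho^2}\ZZ$. By ($\ast$), the standard Gaussian vector $\ZZ$ is independent of $(\YY,\VV)$. Consider
\[
\ww_{\ZZ}(\YY)=\ww\big(\rho\YY+\sqrt{1-\rho^2}\ZZ\big)-\rho^i\ww(\YY).
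\]
For fixed $\ZZ$, the terms of degree $i$ in $\YY$ cancel, so $\ww_{\ZZ}\in\mathcal P_{i-1}$. Also $\E\|\ww_{\ZZ}(\YY)\|^2\le4$. Conditioning on $\ZZ$ gives $\E\langle\VV,\ww_{\ZZ}(\YY)\rangle^2\le4\eta_{i-1}$.

Substitute $\langle\VV,\ww(\XX)\rangle=\rho^i\sigma_2+\langle\VV,\ww_{\ZZ}(\YY)\rangle$ in \eqref{eq:step2}. By \eqref{eq:step1} and the Cauchy--Schwarz inequality,
\[
\lambda\,\E\sigma_1^2\le\rho^i(\lambda Q/2+\theta)+2\sqrt{\eta_{i-1}\,\E\sigma_1^2}.
\]
The symmetric bound holds for $\sigma_2$. Add the two, and use $\rho^i\le\rho$ and $\lambda(1-\rho)=1/\Lambda$, to obtain
\[
\frac Q\Lambda\le2\theta+2\sqrt{2\eta_{i-1}Q}\le2\theta+\frac Q{2\Lambda}+4\Lambda\eta_{i-1}.
\]
Thus $\eta_i\le8\Lambda^2\eta_{i-1}+4\Lambda\theta$. Since $\Lambda\ge8$, induction gives $\eta_i\le2\Lambda^{4i-1}\theta\le\Lambda^{4i}\theta$.
\end{proof}

Let $\PP$ be the orthogonal projection onto $H^\perp$. For $0\le\kappa\le\rho$, run the experiment ($\ast$) with cross-covariance $\rho(\II-\PP)+\kappa\PP$, and write $\E_\kappa$ for its expectation. Thus $\E_\rho=\E$. The distributions of $(\XX,\UU)$ and of $(\YY,\VV)$ do not depend on $\kappa$.

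\begin{lem}[\bf Removing the Correlation outside $H$]\label{lem:remove}
We have $|\E_\rho\phi-\E_0\phi|\le1/\Lambda$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:remove}]
Use orthonormal coordinates adapted to $H\oplus H^\perp$. Apply (G3) to $f_a(\DD^g\XX)$ and $h_b(\DD^{g'}\YY)$, multiply by $\phi$, sum over $a,b$ and average over $g,g'$. This gives
\[
\frac{d}{d\kappa}\E_\kappa\phi=\E_\kappa\big[\phi\,\langle\PP\UU,\PP\VV\rangle\big].
\]
Put $\MM_1(\XX)=\E[\PP\UU\UU^{\T}\PP\mid\XX]$ and $\MM_2(\YY)=\E[\PP\VV\VV^{\T}\PP\mid\YY]$. Their Frobenius norms are at most $\Lambda^2$. Let $\NN_1,\NN_2$ be the parts of their Hermite expansions of degree at most $d$, and put $n_j^2=\E\|\NN_j\|_F^2$. The Cauchy--Schwarz inequality, conditional independence and (G1) give
\begin{equation}\label{eq:deriv}
\Big(\frac{d}{d\kappa}\E_\kappa\phi\Big)^2\le\E_\kappa\langle\PP\UU,\PP\VV\rangle^2
=\E_\kappa\operatorname{tr}\big(\MM_1(\XX)\MM_2(\YY)\big)\le n_1n_2+\rho^{d+1}\Lambda^4 .
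\end{equation}

The matrix $\NN_1=\PP\NN_1\PP$ is symmetric, and its columns belong to $\mathcal P_d$. Applying the definition of $\eta_d$ to each column gives $\E\|\NN_1(\XX)\UU\|^2\le\eta_dn_1^2$. Therefore
\[
n_1^2=\E\operatorname{tr}(\MM_1\NN_1)=\E\,\UU^{\T}\NN_1(\XX)\UU\le\Lambda\sqrt{\eta_d}\,n_1 .
\]
So $n_1\le\Lambda\sqrt{\eta_d}$, and the same holds for $n_2$.

By Lemma~\ref{lem:degree} and \eqref{eq:param}, we have $\eta_d\le\Lambda^{-5}$ and $\rho^{d+1}\le\Lambda^{-7}$. The right side of \eqref{eq:deriv} is thus at most $2\Lambda^{-3}\le\Lambda^{-2}$. Integrating over $\kappa$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
For each value of the seed of the given scheme, consider the conditional expected reward minus $\lambda$ times the sum of the two mutual informations. Its average over the seed is at least $S-2\lambda R=S-\varepsilon/2$. Fix a seed value for which it is at least this large.

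Discard letters of probability zero, and let $\mu,\nu$ be the distributions of the two messages. Let $\phi(a,b,s)$ be the expected reward when the decoder receives $(a,b)$ and the true element is $s$. The two relative entropy terms in \eqref{eq:J} are then the two mutual informations. So the scheme is a design of value at least $S-\varepsilon/2$. The design fixed after \eqref{eq:param} therefore has
\[
\E_\rho\phi\ge J\ge J^*-\varepsilon/4\ge S-3\varepsilon/4 .
\]
Lemma~\ref{lem:remove} and $1/\Lambda\le\varepsilon/4$ give $\E_0\phi\ge S-\varepsilon$.

It remains to interpret $\E_0$. Since $H$ is invariant, the signals $\xx=\DD^g\XX$ and $\yy=\DD^{g'}\YY$ satisfy $\E_0[\yy\xx^{\T}\mid g,g']=\rho\DD^s(\II-\PP)$. Hence their components in $H$ follow \eqref{eq:model} on the signal space $H$. Their components in $H^\perp$ are white noise, independent of each other, of the components in $H$, and of $s$.

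A decoder that observes the model on $H$ can generate this noise itself, draw $a$ and $b$ from $f$ and $h$, and apply the original decision rule. Its expected reward is $\E_0\phi$, and $\dim H\le K$ by \eqref{eq:dimH}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:rate}]
Theorem~\ref{thm:main} gives $\log m\le8\log\Lambda+28(\log\Lambda)^2/\log(1/\rho)$. One of the two terms is at least $\frac12\log m$. In either case $\Lambda\ge\Phi(m,\rho)$, which is the claim.
\end{proof}

\section{Proofs: Compressive Retrieval using Fourier Coefficients}

\begin{proof}[\bf Proof of Theorem \ref{thm:finite}]
On a signal space that is not faithful, the distribution of the data depends only on the coset of $s$ modulo a nontrivial subgroup. No decoder then recovers $s$ with probability above $1/2$. Corollary~\ref{cor:rate} with $S=3/4$ and $\varepsilon=1/8$ gives the lower bound.

For the upper bound, we first build a signal space in which distinct group elements are far apart. Start from a faithful space of dimension $m(G)$. For $j$ coprime to $|G|$, its Galois conjugate is a unitary representation of the same dimension in which every eigenvalue is raised to the power $j$ \cite[Chs.~12, 13]{serre}. View it as a real signal space of dimension $2m(G)$ with action $\DD_j$.

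If $s$ is not the identity, its original matrix has an eigenvalue $z$ that is a root of unity of some order $o>1$, and
\[
\|\DD_j^s-\II\|_F^2\ge2|z^j-1|^2=4(1-\Re z^j).
\]
For $j$ uniform among the units modulo $|G|$, the power $z^j$ is uniform among the primitive roots of order $o$. These roots sum to $0$ or $\pm1$. There are at least two of them unless $o=2$, in which case $z^j=-1$. Hence $\E(1-\Re z^j)\ge1/2$.

Put $L=\lceil64\rho^{-2}\log(8|G|)\rceil$ and draw $j_1,\dots,j_L$ independently. By Hoeffding's inequality, $\sum_l(1-\Re z^{j_l})\ge L/4$ except with probability $e^{-L/32}<1/|G|$. So for some choice, the direct sum of the $L$ spaces has dimension $n=2m(G)L$ and satisfies
\[
\|\DD^s-\DD^t\|_F^2\ge L\qquad\text{for all }s\ne t .
\]
By \eqref{eq:fourier}, this space can be realized by Fourier coefficients.

Each sensor adds independent standard Gaussian noise and divides by $\sqrt2$. The results $\tilde\xx,\tilde\yy$ follow \eqref{eq:model} with correlation $\rho/2$, and each carries $\frac n2\log2$ nats about the signal it came from. The decoder maximizes $\langle\tilde\yy,\DD^t\tilde\xx\rangle$ over $t$.

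Fix $t\ne s$ and put $\BB=\DD^s-\DD^t$. Given $\tilde\xx$, the difference $\langle\tilde\yy,\BB\tilde\xx\rangle$ is Gaussian with mean $\frac\rho4\|\BB\tilde\xx\|^2$ and variance at most $\|\BB\tilde\xx\|^2$. It is therefore nonpositive with probability at most
\[
\E\,e^{-\rho^2\|\BB\tilde\xx\|^2/32}=\prod_i\big(1+\rho^2\gamma_i^2/16\big)^{-1/2}\le e^{-\rho^2L/64}\le\frac1{8|G|},
\]
where $\gamma_i\le2$ are the singular values of $\BB$. So $s$ is the strict maximizer with probability at least $7/8$. A sufficiently fine finite quantization of $\tilde\xx$ and $\tilde\yy$ keeps this probability above $3/4$ and does not increase the rate.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:dich}]
The upper bound in Theorem~\ref{thm:finite} shows that 2) implies 1), by means of the Fourier scheme. Assume 1), and take $\rho=1/\log|G|\le1/2$. There is a scheme of rate at most $R=2\rho^{-2c}$ that succeeds with probability at least $3/4$. With $\varepsilon=1/8$, we have
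\[
\Lambda\le128\rho^{-2c}\le\rho^{-(2c+7)} .
\]
The space given by Theorem~\ref{thm:main} allows recovery with probability at least $5/8$, so it is faithful. Hence $m(G)\le K\le(\log|G|)^{(2c+7)(8+28(2c+7))}$.
\end{proof}

\section{Proofs: Dilations, Image Registration and Rotations}

\begin{proof}[\bf Proof of Corollary \ref{cor:affine}]
On any signal space, the matrices of the pure shifts commute and can be diagonalized together over $\mathbb C$. Each joint eigenvector belongs to a frequency $j\in\Z_p^k$. Conjugating the shift by $l$ with $\BB\in\Gamma$ gives the shift by $\BB l$. So the set of frequencies that occur is closed under $j\mapsto\BB^{\T}j$.

If the dimension is less than $m$, only $j=0$ can occur, and all pure shifts act as the identity. The data are then independent of $l$, and any guess of $l$ is correct with probability at most $p^{-k}$. Now apply Corollary~\ref{cor:rate}.
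\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:so3}]
Let $\vartheta\le1$, and let $t$ be a rotation by the angle $3\vartheta$. Consider a signal space of dimension $m$. Its irreducible components have dimensions $2\ell+1\le m$, and on such a component $\DD^t$ has the eigenvalues $e^{3\mathrm ij\vartheta}$ with $|j|\le\ell$. Hence $\|\DD^t-\II\|_F\le\frac32\vartheta m^{3/2}$.

The relative entropy between the distributions of $(\xx,\yy)$ under $s$ and under $st$ is $\rho^2\|\DD^t-\II\|_F^2/(2(1-\rho^2))$. By Pinsker's inequality, their total variation distance is at most
\[
\delta=\frac{3\vartheta m^{3/2}}{4\sqrt{1-\rho^2}} .
\]
No decision is within angle $\vartheta$ of both $s$ and $st$. Averaging over $s$ shows that the success probability is at most $(1+\delta)/2$. Success probability $5/8$ thus requires $m\ge\big(\sqrt{1-\rho^2}/(3\vartheta)\big)^{2/3}$. Corollary~\ref{cor:rate} with $S=3/4$ and $\varepsilon=1/8$ gives the claim for small $\vartheta$.
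\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:sharp}]
Put $N=|G|$ and use $L$ channels. In each channel, the sensors send the positions $i,j\in G$ of their largest samples, and the channel votes for $ji^{-1}$. The rate is at most $L\log N$.

In one channel, the pairs $(x_t,y_{st})$, $t\in G$, are independent and have correlation $\rho$. The vote is correct when one pair contains both maxima. Let $\pi$ be the probability of this event. By symmetry among the pairs, each wrong element receives the vote with probability $(1-\pi)/(N-1)$.

Put $T=\sqrt{2\log N}$. The pair $t$ contains both maxima if $x_t>T/\rho$, its noise sample is nonnegative, and all other $2(N-1)$ samples are below $T$. These three events are independent, and the probability of the last tends to $1$. Summing over $t$ gives
\[
\pi\ge\big(\tfrac12-o(1)\big)\,N\Pr(x_t>T/\rho)=N^{1-\rho^{-2}-o(1)} .
\]
Since $\rho^{-2}<2$, we have $\pi N\to\infty$.

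Take $L=\lceil8\pi^{-1}\log N\rceil$. By Chernoff's bounds, for large $N$ the true element gets at most $\pi L/2$ votes with probability at most $e^{-\pi L/8}$. A given wrong element gets at least $\pi L/2$ votes with probability at most $2^{-\pi L/2}\le N^{-2}$. The element with the most votes is therefore $s$ with probability tending to $1$.
\end{proof}

\end{document}
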